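# Multiclass Local Calibration at a Finite Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is locally calibrated when its predictions match kernel estimates of the class frequencies around each input. Barbera et al. (2026) show that this property bounds binned calibration metrics, provided that the kernel estimates recover the true class probabilities. We remove this requirement. First, for every distribution with $C$ classes, we show that $\varepsilon$-local calibration places a classifier within $\varepsilon+\tau$ of a strongly calibrated one, up to an explicit estimation error, at all bandwidths outside $O(\tau^{-2}\log C)$ dyadic intervals. Second, we derive an error decomposition for binned metrics that holds at every bandwidth and auxiliary sample size, without smoothness assumptions. In the limit considered by Barbera et al., it sharpens both terms of their bound. Third, for the Gaussian kernel in dimension $d$, we prove that the worst-case number of exceptional intervals is $\Theta((4/3)^{d/2}\tau^{-2}\log C)$, with absolute constants. Finally, we show that perturbing the query point of the kernel estimate removes the dependence on $d$.

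## 1 INTRODUCTION

Predicted probabilities can guide decisions only if they agree with the frequencies of the outcomes. With several classes, *strong calibration* asks for this agreement conditionally on the whole predicted vector (Vaicenavicius et al., 2019). It is difficult to enforce directly. Barbera et al. (2026) propose to enforce *multiclass local calibration* instead: each prediction should be within $\varepsilon$, in $\ell_1$, of a kernel average of nearby labels.

Their error decomposition (Theorem 2 of that paper) justifies this choice. Consider a metric with $m$ bins, bin counts $n_{b,c}$, bin weights $w_{b,c}$, class weights $\pi_c$ and an $L_\varphi$-Lipschitz comparator. With probability at least $1-\delta$,

$$
\mathcal E(D)\le L_\varphi\sum_{b,c}w_{b,c}\pi_c\left(\varepsilon+\sqrt{\frac{\log(2Cm/\delta)}{2n_{b,c}}}\right).\tag{1}
$$

However, the proof identifies the kernel estimate with the true conditional distribution. This corresponds to unlimited auxiliary data and a bandwidth $\gamma\to0$. Their finite-sample variant adds an $O(\gamma^2)$ bias under smoothness assumptions. At a positive bandwidth, (1) can fail.

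*Example.* A clinical marker takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and a patient is healthy exactly when the marker is $0$. With a Gaussian kernel, $\gamma=1$ and unlimited data, the local frequencies of "healthy" are about $0.52$, $0.62$ and $0.52$. A classifier that outputs these numbers has $\varepsilon=0$. Yet its average prediction is $57\%$, while the true rate is $50\%$.

We therefore ask how often such failures can occur when nothing is assumed about the distribution. We show that every scale at which local calibration fails accounts for part of the mutual information between input and label, which is at most $\log C$.

**Our Contributions.** $(i)$ In Section 4 we bound the gap between local and strong calibration by a defect that is square-summable over dyadic scales, for every distribution. $(ii)$ In Section 5 we replace (1) by a decomposition valid at finite bandwidth and sample size, and we show that our bound on the defect is optimal jointly in the accuracy, the number of classes and the dimension. $(iii)$ In Section 6 we treat Lipschitz networks and models fitted on the evaluation data. $(iv)$ In Section 7 we give a modified local target whose defect has a dimension-free bound.

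## 2 RELATED WORK

**Global Calibration.** Distribution-free guarantees are known for predictors built by binning (Gupta et al., 2020; Angelopoulos et al., 2024). Futami and Fujisawa (2024) analyze the binned calibration error by treating all bins at once, and our sampling term follows that approach. The distances to calibration and the use of randomly shifted bins come from Błasiok et al. (2023).

**Local Calibration.** Luo et al. (2022) introduce a kernel-based local metric for confidence scores. Lin et al. (2023) obtain multiclass calibration of a kernel classifier from its convergence to the posterior, under smoothness conditions. More recently, Wang et al. (2026) prove consistency of a local correction under regularity assumptions. Horowitz and Gal (2026) bound how pointwise errors spread between neighbors, in terms of the variation of the true correctness probability. Like (1), these calibration guarantees depend on the posterior being accurately estimated or slowly varying. Ours also apply when the kernel estimate is far from the posterior.

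**Kernel Averages for Arbitrary Measures.** Covering lemmas make kernel regression universally consistent (Devroye and Wagner, 1980; Devroye and Krzyżak, 1989), but no estimator of the posterior has a distribution-free rate (Devroye, 1982). We borrow two tools from harmonic analysis. The first is the comparison of averages with a martingale through a square function (Jones et al., 1998). The second is the use of random grids for non-doubling measures (Nazarov et al., 2003; Martikainen and Mourgoglou, 2012). Our lower bound starts from a center surrounded by a sphere, a configuration that also links maximal operators to kissing numbers (Aldaz, 2018).

## 3 BACKGROUND

**Definitions.** Let $(X,Y)\sim P$, where $X\in\mathbb R^d$ is the representation on which the kernel acts and $Y$ is a one-hot label over $C\ge2$ classes. Let $\mu$ be the law of $X$, and let $\eta(x)=\mathbb E[Y\mid X=x]$. We write $|\cdot|$ for the Euclidean norm and $\|v\|_\mu=\int\|v(x)\|_1\,\mu(dx)$. Logarithms are natural, so the mutual information satisfies $I(X;Y)\le\log C$.

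A classifier is a measurable map $f$ from $\mathbb R^d$ to the simplex $\Delta^C$. It is *strongly calibrated* if $\mathbb E[Y\mid f(X)]=f(X)$. Its distance to strong calibration is

$$
\mathrm{dCE}(f)=\inf\{\|f-g\|_\mu:\ g\text{ strongly calibrated}\}.
$$

The lower distance $\underline{\mathrm{dCE}}(f)\le \mathrm{dCE}(f)$ is the infimum of $\mathbb E\|f(X)-\mathbf q\|_1$ over random vectors $\mathbf q$, coupled with $(X,Y)$, such that $\mathbb E[Y\mid\mathbf q]=\mathbf q$.

**Kernel Estimates.** We use Lipschitz kernels $k$ with sufficiently light tails, which we call *admissible* (Appendix A). They include the Laplace and Epanechnikov kernels and the Gaussian kernel $k(u)=e^{-|u|^2/2}$. Put $k_\gamma(u)=k(u/\gamma)$ and $p_\gamma(x)=\mathbb E\,k_\gamma(x-X)$. Given an i.i.d. auxiliary sample $(\tilde X_i,\tilde Y_i)_{i\le N}$ from $P$, define

$$
\hat\theta_\gamma(x)=\frac{\sum_i k_\gamma(x-\tilde X_i)\tilde Y_i}{\sum_i k_\gamma(x-\tilde X_i)},\qquad
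\theta_\gamma(x)=\frac{\mathbb E[k_\gamma(x-X)Y]}{p_\gamma(x)}.
$$

For $N=\infty$ we set $\hat\theta_\gamma=\theta_\gamma$. An *octave* is an interval $O_j=[2^j,2^{j+1})$ with $j\in\mathbb Z$. Throughout, $\kappa_d=(4/3)^{d/2}$.

**Metrics.** A binning $\beta=(\beta_c)_{c\le C}$ consists of measurable maps $\beta_c:\Delta^C\to\{1,\dots,m\}$. This covers both joint and class-wise bins. Let $S_{b,c}=\{x:\beta_c(f(x))=b\}$. For a dataset $D=\{(x_i,y_i)\}_{i\le n}$, let $n_{b,c}$ count the inputs in $S_{b,c}$. Let $\mathrm{freq}_{b,c}$ and $\mathrm{conf}_{b,c}$ be the means of $y_{i,c}$ and $f_c(x_i)$ over these inputs. The empirical metric and its population counterpart are

$$
\mathcal E(D)=\sum_{b,c}\frac{n_{b,c}}n\,\pi_c\,\varphi(\mathrm{freq}_{b,c},\mathrm{conf}_{b,c}),\qquad
\mathcal E_P(f)=\sum_{b,c}\pi_c\left|\int_{S_{b,c}}(\eta_c-f_c)\,d\mu\right|.
$$

Here $0\le\varphi(s,t)\le L_\varphi|s-t|$, and $\pi$ is a probability vector with largest entry $\pi_{\max}$. The weights $n_{b,c}/n$ are those of ECE, class-wise ECE and multidimensional ECE.

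## 4 FROM LOCAL TO STRONG CALIBRATION

We need local calibration to hold only on average.

**Definition 1 (Local Calibration in Mean).** A classifier $f$ is *$\varepsilon$-locally calibrated* at bandwidth $\gamma$ if $\|f-\hat\theta_\gamma\|_\mu\le\varepsilon$.

The pointwise condition of Barbera et al. on $n$ evaluation points implies this one up to $2\log(1/\delta)/n$, except on an event of probability $\delta$ (Appendix C). Moreover, Pinsker's inequality gives $\|\mathbf p-\mathbf q\|_1\le\sqrt8\,\mathrm d_{\rm JSD}(\mathbf p,\mathbf q)$. Hence the expected Jensen–Shannon alignment loss of their method controls $\varepsilon$.

Instead of comparing $\theta_\gamma$ with $\eta$, we compare it with a histogram. For a countable Borel partition $\mathcal Q$, let $g_{\mathcal Q}(x)$ be the mean of $Y$ given that $X$ lies in the cell of $x$. By the tower property, $g_{\mathcal Q}$ is strongly calibrated.

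**Definition 2 (Scale Defect).** The *scale defect* is

$$
\rho(\gamma)=\inf_{\mathcal Q}\|\theta_\gamma-g_{\mathcal Q}\|_\mu,
$$

where the infimum is over partitions whose cells have diameter less than $\gamma$.

The defect depends only on $P$, $k$ and $\gamma$. The cost of a finite auxiliary sample is

$$
\nu_N=\int\min\left\{2,\,3\sqrt{\frac{C}{Np_\gamma}}\right\}d\mu+6H\sqrt{\frac{\log(1/\delta)}N},
$$

where $H$ is the kernel constant of Lemma 1, and $\nu_\infty=0$. For every $P$ and $\gamma$, $\nu_N\to0$ as $N\to\infty$. If $|X|\le1$ and $\gamma\le1$, the integral is $O_k(\sqrt{C/(N\gamma^d)})$.

**Theorem 1 (Strong Calibration under Local Calibration).** *For every admissible kernel $k$ there is a constant $A_k$ such that, for every distribution $P$,*

$$
\sum_{j\in\mathbb Z}\ \sup_{\gamma\in O_j}\rho(\gamma)^2\le A_k\,I(X;Y)\le A_k\log C.\tag{2}
$$

*For the Gaussian kernel, $A_k\le A\kappa_d$ with $A$ an absolute constant. Moreover, for each $\gamma>0$, $N$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\varepsilon$-locally calibrated classifier satisfies*

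$$
\mathrm{dCE}(f)\le\varepsilon+\rho(\gamma)+\nu_N.\tag{3}
$$

The proof is in Appendix B.1. In particular, the defect exceeds $\tau$ in at most $A_k\tau^{-2}\log C$ octaves, however irregular $\mu$ and $\eta$ are.

The theorem also gives a uniform rate. Let $J=\lfloor\log_2N/(4d)\rfloor\ge1$ and draw $\gamma$ uniformly from $\{2^{-J-1},\dots,2^{-2J}\}$. Then $N\gamma^d\ge\sqrt N$ and $\mathbb E\rho(\gamma)\le\sqrt{A_k\log C/J}$. For fixed $k$, $C$ and $\delta$, the excess over $\varepsilon$ in (3) therefore has mean $O((\log N)^{-1/2})$, uniformly over all distributions on the unit ball. An argument that passes through $\|\hat\theta_\gamma-\eta\|_\mu$ cannot give a uniform rate (Devroye, 1982).

## 5 EVALUATING CALIBRATION AT A FINITE BANDWIDTH

Binned metrics are discontinuous at the edges of the bins, so inputs near an edge need separate treatment. Let $\partial_\gamma$ be the set of $x\in\operatorname{supp}\mu$ for which some $x'\in\operatorname{supp}\mu$ has $|x-x'|<\gamma$ and $\beta(f(x'))\ne\beta(f(x))$.

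**Theorem 2 (Distribution-Free Error Decomposition).** *Let $P$ be any distribution, $k$ admissible, $\gamma>0$, $1\le N\le\infty$ and $\beta$ any binning. Let $f$ be $\varepsilon$-locally calibrated, possibly depending on the auxiliary sample. Let $D$ be an independent i.i.d. sample of size $n$. With probability at least $1-2\delta$,*

$$
\mathcal E(D)\le L_\varphi\,\pi_{\max}\Bigg(\varepsilon+\rho(\gamma)+\nu_N+\underbrace{\int_{\partial_\gamma}\|\eta-\theta_\gamma\|_1\,d\mu}_{\text{edge term}}\Bigg)+L_\varphi\,s_n,\tag{4}
$$

*where $\rho$ satisfies (2) and*

$$
s_n=\sum_{b,c}\pi_c\sqrt{\frac{v_{b,c}}n}+\pi_{\max}\sqrt{\frac{8\log(1/\delta)}n},\qquad
v_{b,c}=\mathbb E\big[(Y_c-f_c(X))^2\mathbf 1_{S_{b,c}}(X)\big].
$$

*The sum in $s_n$ is at most $\|\pi\|_2\sqrt{2m/n}$. For every $P$, the defect and the edge term tend to zero as $\gamma\to0$, uniformly in $f$ and $\beta$.*

The proof is in Appendix B.2. The smoothing bias $\eta-\theta_\gamma$ is charged only near the edges of the bins, and everywhere else it is replaced by the defect. The edge term is at most $2\mu(\partial_\gamma)$, which does not involve the labels.

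Letting $N\to\infty$ and then $\gamma\to0$ gives the regime of (1), where only $\pi_{\max}\varepsilon+s_n$ remains. For uniform class weights, equally filled bins and $L_\varphi=1$, the bound improves from

$$
\varepsilon+\sqrt{\frac{m\log(2Cm/\delta)}{2n}}\qquad\text{to}\qquad
\frac\varepsilon C+\sqrt{\frac{2m}{Cn}}+\frac1C\sqrt{\frac{8\log(1/\delta)}n}.
$$

Appendix C gives an elementary improvement of (1) in the same regime for arbitrary bin weights.

The edge term cannot be dropped. Let $X$ be uniform on $\{0,1\}$ with class $X$, let $f=\theta_\gamma$ for the Gaussian kernel, and split the bins at $1/2$. Then $\mathcal E_P(f)=1/(1+e^{1/(2\gamma^2)})>1/3$ for all $\gamma\ge1$, whereas $\rho(\gamma)\to0$ as $\gamma\to\infty$.

The defect cannot be dropped either, and (2) cannot be improved by more than an absolute constant.

**Theorem 3 (Optimality).** *Let $k$ be Gaussian. There is an absolute constant $A'>0$ such that the following holds for all $d\ge1$, $C\ge2$ and $0<\tau\le1/250$. For some distribution $P$, at least $A'\kappa_d\,\tau^{-2}\log C$ octaves contain a bandwidth $\gamma$ with*

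$$
\|\mathbb E\,\theta_\gamma(X)-\mathbb EY\|_1>\tau.\tag{5}
$$

*At each such bandwidth, the classifier $f=\theta_\gamma$, which has $\varepsilon=0$ for $N=\infty$, satisfies*

$$
\rho(\gamma)\ge\mathrm{dCE}(f)\ge\underline{\mathrm{dCE}}(f)>\tau,\qquad \mathcal E_P(f)\ge\tau\min_c\pi_c\quad\text{for every binning.}
$$

*One can choose $P$ with a continuous, compactly supported density and a continuous $\eta$.*

The proof is in Appendix B.3. The result applies to a single bin, for which the edge term is zero. Together, Theorems 1 and 3 show that the worst-case number of octaves in which perfect local calibration can leave a distance greater than $\tau$ to strong calibration is

$$
\Theta\big((4/3)^{d/2}\,\tau^{-2}\log C\big).
$$

## 6 CONSEQUENCES FOR NEURAL NETWORKS

A network's classification head is typically Lipschitz in the representation. Unlike smoothness of $\eta$, this can be checked from the weights. It controls the edge effects once the bins are placed at random.

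A *shifted grid* cuts each coordinate of $\Delta^C$ into intervals of length $1/M$, with a uniform random offset. The bins may be joint or class-wise.

**Corollary 1 (Shifted Bins).** *For a shifted grid, every classifier satisfies*

$$
\mathbb E_\beta\,\mathcal E_P(f)\le\pi_{\max}(1+4M)\,\underline{\mathrm{dCE}}(f).
$$

*If $f$ is $\varepsilon$-locally calibrated and $\|f(x)-f(x')\|_1\le L|x-x'|$ for all $x,x'$, then, with probability at least $1-\delta$,*

$$
\mathbb E_\beta\,\mathcal E_P(f)\le\pi_{\max}\big(\varepsilon+\rho(\gamma)+\nu_N+4ML\gamma\big).
$$

Barbera et al. define local calibration through leave-one-out estimates on a single dataset, whereas (1) needs independent auxiliary data. Since Theorem 1 applies to empirical distributions, we can also cover the original definition.

**Corollary 2 (No Auxiliary Data).** *Let $D$ be any dataset, and let $\hat\theta^{-i}_\gamma$ be the kernel estimate computed from $D$ without its $i$-th point. Suppose that $\frac1n\sum_i\|f(x_i)-\hat\theta_\gamma^{-i}(x_i)\|_1\le\varepsilon$. Then, deterministically,*

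$$
\mathcal E(D)\le L_\varphi\pi_{\max}\left(\varepsilon+\rho(\gamma)+\frac2n\sum_i\frac{k(0)}{\sum_jk_\gamma(x_i-x_j)}+2\mu(\partial_\gamma)\right).
$$

*Here $\mu$, $\partial_\gamma$ and $\rho$ refer to the empirical distribution of $D$, and $\rho$ satisfies (2).*

In Corollary 2, both the representation and the classifier may have been trained on $D$. The two corollaries are proved in Appendix B.4.

## 7 IMPROVING THE LOCAL TARGET

The factor $\kappa_d$ arises because a set of very small probability can receive a constant share of the kernel weight. We can prevent this by perturbing the query point. Let $k$ be Gaussian and let $G\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$. Define

$$
\bar\theta_\gamma(x)=\mathbb E\,\theta_\gamma(x+\gamma G),\qquad
\bar\rho(\gamma)=\mathbb E\|\theta_\gamma(X+\gamma G)-\bar\theta_\gamma(X)\|_1.
$$

The target $\bar\theta_\gamma$ is still an average of labels. Its weights form a bi-stochastic kernel of the type studied by Coifman and Hirn (2013).

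**Theorem 4 (Dimension-Free Defect).** *Let $X$ be bounded. For every classifier $f$ and every $\gamma>0$,*

$$
\underline{\mathrm{dCE}}(f)\le\mathbb E\|f(X)-\theta_\gamma(X+\gamma G)\|_1\le\|f-\bar\theta_\gamma\|_\mu+\bar\rho(\gamma).
$$

*Moreover,*

$$
\sum_{j\in\mathbb Z}\ \sup_{\gamma\in O_j}\bar\rho(\gamma)^2\le18\,I(X;Y).
$$

Thus the population alignment loss with perturbed queries bounds the calibration error at every bandwidth. The choice $f=\bar\theta_\gamma$ makes this loss at most $\tau$ outside $18\tau^{-2}\log C$ octaves. Corollary 1 transfers these bounds to shifted bins.

The proof is in Appendix B.5. Selecting a Gaussian noise level through an information budget is an idea from stochastic localization; see El Alaoui and Montanari (2022).

## 8 CONCLUSIONS AND FUTURE WORK

**Conclusion.** Local calibration controls global calibration even when the kernel estimate does not recover the posterior. For every distribution and accuracy, the implication holds outside a bounded number of octaves. For the Gaussian kernel, we determined this number up to an absolute constant.

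**Limitations and Future Work.** We have not optimized the constant $A$, and (2) is informative only over a long range of bandwidths. By Theorem 3, the factor $(4/3)^{d/2}$ is unavoidable for the standard Gaussian estimate. Rescaling that construction also shows that no prescribed bandwidth works for all distributions. Our results exclude discontinuous kernels, and Theorem 4 concerns the population target. We ran no experiments, so the practical effect of perturbed queries remains to be tested.

## A General Assumptions and Tools

### A.1 Kernel Assumptions and Notation

A kernel $k:\mathbb R^d\to[0,1]$ is *admissible* if $k(0)>0$ and, for some $A_0$ and all $u,v$ with $|u-v|\le1$,

$$
k(u)\le A_0(1+|u|)^{-d-2},\qquad |k(u)-k(v)|\le A_0|u-v|(1+|u|)^{-d-2}.
$$

Then $p_\gamma>0$ on the support of $\mu$. A kernel estimate with zero denominator, or a histogram on a null cell, is set to the uniform vector. Define

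$$
K_\gamma v(x)=\int\frac{k_\gamma(x-z)}{p_\gamma(x)}v(z)\,\mu(dz),\qquad
h_\gamma(z)=\int\frac{k_\gamma(x-z)}{p_\gamma(x)}\,\mu(dx).
$$

A *$\gamma$-neighbor pair* $(X,X')$ has law $k_\gamma(x-z)p_\gamma(x)^{-1}\mu(dx)\mu(dz)$. Its marginals are $\mu$ and $h_\gamma\mu$. In particular,

$$
\theta_\gamma=K_\gamma\eta,\qquad \int h_\gamma\,d\mu=1,\qquad \|K_\gamma v\|_\mu\le\int h_\gamma\|v\|_1\,d\mu.\tag{6}
$$

We use McDiarmid's inequality in the following form. If changing one of $n$ independent arguments changes a function by at most $t$, then with probability at least $1-\delta$ the function exceeds its mean by at most $t\sqrt{n\log(1/\delta)/2}$.

### A.2 Covering Estimates

We use the next lemma as a tool and claim no novelty for it. Its general part is the classical covering argument (Devroye and Krzyżak, 1989). Its Gaussian part uses a symmetrization related to the maximum diversity theorem of Leinster and Meckes (2016).

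**Lemma 1.** *There are constants $1\le H\le B$, depending only on $k$, such that for all $\mu,\gamma,z,z'$:*

$$
\text{(a) } h_\gamma(z)\le H,\qquad
\text{(b) }\int|x-z|\frac{k_\gamma(x-z)}{p_\gamma(x)}\,\mu(dx)\le B\gamma,
$$

$$
\text{(c) }\int\frac{|k_\gamma(x-z)-k_\gamma(x-z')|}{p_\gamma(x)}\,\mu(dx)\le B\frac{|z-z'|}{\gamma}.
$$

*For the Gaussian kernel and $0<\alpha\le1$,*

$$
\int\frac{e^{-\alpha|x-z|^2/\gamma^2}}{p_\gamma(x)}\,\mu(dx)\le(\alpha(2-\alpha))^{-d/2},\tag{7}
$$

*and one can take $H=\kappa_d$ and $B=\lambda_d:=(16/7)^{d/2}\le\kappa_d^3$.*

*Proof.* By scaling, take $\gamma=1$ and write $p=p_1$. Choose $r,k_0>0$ with $k(u)\ge k_0$ for $|u|\le r$. Tile $\mathbb R^d$ by cubes of diameter $r$. On each cube $Q$ we have $p\ge k_0\mu(Q)$, so

$$
\int_Q p^{-1}\,d\mu\le1/k_0.\tag{8}
$$

Summing over the cubes bounds $\int(1+|x-z|)^{-d-1}p(x)^{-1}\mu(dx)$ uniformly in $z$ and $\mu$. This gives (a) and (b), and also (c) when $|z-z'|\le1$. Subdividing the segment from $z$ to $z'$ gives (c) in general.

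For (7), take $z=0$ and $F(x)=e^{-\alpha|x|^2/2}$. For $t>0$, define the finite measure $\sigma=\mathbf 1_{\{p\ge t\}}(F/p)\,\mu$ and put $V=\int F\,d\sigma$. The inequality $2ab\le a^2+b^2$ and the symmetry of $k$ give

$$
\iint k(x-x')\,\sigma(dx)\sigma(dx')\le\iint k(x-x')\mathbf 1_{\{p(x)\ge t\}}\frac{F(x)^2}{p(x)^2}\,\mu(dx)\mu(dx')=V.
$$

Let $\phi_\alpha$ be the density of $\mathcal N(0,\alpha I_d)$. The characteristic functions of $\phi_\alpha$ and $\phi_1$ are $F$ and $k$. By Cauchy–Schwarz,

$$
V^2=\left|\int\hat\sigma\,\phi_\alpha\right|^2\le\int|\hat\sigma|^2\phi_1\cdot\int\frac{\phi_\alpha^2}{\phi_1}\le V(\alpha(2-\alpha))^{-d/2}.
$$

Letting $t\downarrow0$ proves (7).

Taking $\alpha=1/2$ gives (a). Taking $\alpha=1/4$ and using $re^{-r^2/2}\le e^{-r^2/4}$ gives (b). Since $|\nabla k(u)|=|u|k(u)$, integrating (b) along the segment from $z$ to $z'$ gives (c). ∎

The next lemma shows that the densities $h_\gamma$ at separated scales overlap little. We need it to obtain the exact dependence on $d$.

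**Lemma 2.** *For the Gaussian kernel and $t=\gamma/\gamma'<1/2$, we have $\int h_\gamma h_{\gamma'}\,d\mu\le\lambda_d^{4t}$.*

*Proof.* Scale so that $\gamma'=1$ and $\gamma=t$. For any $w,x,x'$,

$$
|w-x'|^2\ge(1-t)|w-x|^2-t^{-1}|x-x'|^2.
$$

Also, $e^{-(1-t)r^2/2}=(e^{-r^2/2})^{1-2t}(e^{-r^2/4})^{2t}$. Hölder's inequality for the measure $\mu(dw)/p_1(w)$, followed by (7), gives

$$
h_1(x')\le e^{|x-x'|^2/(2t)}\,h_1(x)^{1-2t}\,\lambda_d^{2t}.
$$

Let $(X,X')$ be a $t$-neighbor pair. A second application of Hölder's inequality gives

$$
\int h_th_1\,d\mu=\mathbb Eh_1(X')\le\lambda_d^{2t}\,\big(\mathbb Eh_1(X)\big)^{1-2t}\big(\mathbb Ee^{|X-X'|^2/(4t^2)}\big)^{2t}.
$$

The first expectation on the right equals $1$. The second equals $\iint e^{-|x-z|^2/(4t^2)}p_t(x)^{-1}\mu(dx)\mu(dz)$, which is at most $\lambda_d$ by (7). ∎

## B Proofs

### B.1 Proof of Theorem 1

**Step 1. Random histograms.** Let $s$ be the least integer with $\Lambda:=2^s\ge16B^2d$. Draw $\omega_i$, $i\in\mathbb Z$, independently and uniformly from $\{0,\dots,\Lambda-1\}^d$. Let $\mathcal Q_l$ be the grid of half-open cubes of side $\Lambda^l$ with a corner at $\sum_{i<l}\Lambda^i\omega_i$.

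This corner is uniform on $[0,\Lambda^l]^d$, and $\mathcal Q_l$ refines $\mathcal Q_{l+1}$. Two fixed points $x,z$ lie in different cells of $\mathcal Q_l$ with probability at most $\|x-z\|_1\Lambda^{-l}$. For a $\gamma$-neighbor pair independent of $\omega$, Lemma 1(b) therefore gives

$$
\Pr(\mathcal Q_l\text{ separates }X,X')\le B\sqrt d\,\gamma\Lambda^{-l}.\tag{9}
$$

Put $g_l=g_{\mathcal Q_l}$, $u_l=g_l-g_{l+1}$ and $e_l=(\mathbb E_\omega\int\|u_l\|_1^2\,d\mu)^{1/2}$. The function $u_l$ is constant on the cells of $\mathcal Q_l$ and has zero integral on each cell of $\mathcal Q_{l+1}$.

For fixed $\omega$, let $I_l\in[0,I(X;Y)]$ be the mutual information between $Y$ and the $\mathcal Q_l$-cell of $X$. The chain rule gives $\int\mathrm{KL}(g_l\|g_{l+1})\,d\mu=I_l-I_{l+1}$. By Pinsker's inequality and telescoping,

$$
\sum_le_l^2\le2I(X;Y).\tag{10}
$$

**Step 2. Decomposition across scales.** Let $\gamma\in[\Lambda^a,\Lambda^{a+1})$ and $K=K_\gamma$. The cells of $\mathcal Q_{a-1}$ have diameter less than $\gamma$, so $\rho(\gamma)\le\mathbb E_\omega\|K\eta-g_{a-1}\|_\mu$. For $l_0<a-1<l_1$,

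$$
K\eta-g_{a-1}=K(\eta-g_{l_0})+\sum_{l=l_0}^{a-2}Ku_l+\sum_{l=a-1}^{l_1-1}(Ku_l-u_l)+(Kg_{l_1}-g_{l_1}).
$$

We measure each term in the norm $\mathbb E_\omega\|\cdot\|_\mu$. The first tends to zero as $l_0\to-\infty$, by martingale convergence, (6) and Lemma 1(a). The last is at most twice the probability in (9) with $l=l_1$, so it tends to zero as $l_1\to\infty$. The other terms fall into three groups.

*Fine scales: $l=a-1-i$ with $i\ge1$.* Let $\bar z$ be the center of the $\mathcal Q_{l+1}$-cell of $z$. Since $u_l$ has zero integral on each such cell,

$$
Ku_l(x)=\int\frac{k_\gamma(x-z)-k_\gamma(x-\bar z)}{p_\gamma(x)}\,u_l(z)\,\mu(dz).
$$

As $|z-\bar z|/\gamma\le\sqrt d\,\Lambda^{-i}$, Lemma 1(c) gives

$$
\mathbb E_\omega\|Ku_l\|_\mu\le B\sqrt d\,\Lambda^{-i}e_l\le2^{-i}e_l.
$$

*Coarse scales: $l=a+1+i$ with $i\ge1$.* We have $\mathbb E_\omega\|Ku_l-u_l\|_\mu\le\mathbb E\|u_l(X')-u_l(X)\|_1$. The difference vanishes unless $\mathcal Q_l$ separates $X$ and $X'$. By Cauchy–Schwarz, (9) and Lemma 1(a), the expectation is at most

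$$
(B\sqrt d\,\Lambda^{-i})^{1/2}(1+\sqrt H)\,e_l\le2Bd^{1/4}\Lambda^{-i/2}e_l\le2^{-i}e_l.
$$

*Middle scales: $|l-a|\le1$.* By (6), $\mathbb E_\omega\|Ku_l-u_l\|_\mu\le e_l+\mathbb E_\omega\int h_\gamma\|u_l\|_1\,d\mu$.

Combining the three groups,

$$
\rho(\gamma)\le\sum_l\min\{1,2^{1-|l-a|}\}\,e_l+\sum_{|l-a|\le1}\mathbb E_\omega\int h_\gamma\|u_l\|_1\,d\mu.\tag{11}
$$

**Step 3. Summing over octaves.** Choose any $\gamma_j\in O_j$ for each $j$. Each value of $a$ corresponds to the block of $s$ indices $as\le j<(a+1)s$.

Let $\Gamma$ bound the row sums of the Gram matrix $(\int h_{\gamma_j}h_{\gamma_{j'}}\,d\mu)_{j,j'}$ of every block. The entries are nonnegative, so $\Gamma$ bounds the largest eigenvalue. Hence, for every $v\in L^2(\mu)$,

$$
\sum_{as\le j<(a+1)s}\left(\int h_{\gamma_j}v\,d\mu\right)^2\le\Gamma\int v^2\,d\mu.\tag{12}
$$

The weights in the first sum of (11) add up to $5$. By Young's convolution inequality, the squares of that sum, added over $j$, total at most $25s\sum_le_l^2$. By Cauchy–Schwarz, Jensen's inequality and (12), the squares of the second sum total at most $9\Gamma\sum_le_l^2$. With (10), we obtain

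$$
\sum_j\rho(\gamma_j)^2\le(100s+36\Gamma)\,I(X;Y).
$$

Every Gram entry is at most $H$, by (6) and Lemma 1(a). We may thus take $\Gamma=sH$. Since the $\gamma_j$ were arbitrary, (2) follows.

For the Gaussian kernel, $s=\lceil\log_2(16\lambda_d^2d)\rceil\le7d$. If $j'-j\ge6$, then $\gamma_j/\gamma_{j'}\le1/32$, and Lemma 2 bounds the corresponding entry by $\lambda_d^{1/8}\le\kappa_d^{3/8}$. Each row has at most $11$ entries with $|j-j'|\le5$. We may therefore take

$$
\Gamma=11\kappa_d+7d\,\kappa_d^{3/8}.
$$

Since $\sup_d d\,\kappa_d^{-5/8}<\infty$, this gives $A_k\le A\kappa_d$.

**Step 4. The auxiliary sample.** For $N<\infty$ and fixed $x$, put

$$
T=\frac{\sum_ik_\gamma(x-\tilde X_i)}{Np_\gamma(x)},\qquad
S=\frac{\sum_ik_\gamma(x-\tilde X_i)(\tilde Y_i-\theta_\gamma(x))}{Np_\gamma(x)}.
$$

Then $\hat\theta_\gamma-\theta_\gamma=S+(1-T)(\hat\theta_\gamma-\theta_\gamma)$, also when $T=0$. Hence

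$$
\|\hat\theta_\gamma(x)-\theta_\gamma(x)\|_1\le U(x):=\min\{2,\ \|S\|_1+2|1-T|\}.
$$

We have $\mathbb ET=1$ and $\mathbb ES=0$. Since $k^2\le k$,

$$
\operatorname{Var}T\le\frac1{Np_\gamma(x)},\qquad \mathbb E|S|^2\le\frac{1-|\theta_\gamma(x)|^2}{Np_\gamma(x)}.
$$

Thus $\mathbb EU(x)\le\min\{2,3\sqrt{C/(Np_\gamma(x))}\}$. Replacing an auxiliary observation at $z$ by one at $z'$ changes $\int U\,d\mu$ by at most $4(h_\gamma(z)+h_\gamma(z'))/N\le8H/N$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$
\|\hat\theta_\gamma-\theta_\gamma\|_\mu\le\nu_N.\tag{13}
$$

Every $g_{\mathcal Q}$ is strongly calibrated, so the triangle inequality gives (3).

Finally, we verify the properties of $\nu_N$ stated in Section 4. Dominated convergence gives $\nu_N\to0$. If $|X|\le1$ and $\gamma\le1$, summing (8) over cubes gives $\int p_\gamma^{-1}\,d\mu=O_k(\gamma^{-d})$, and Jensen's inequality gives the stated order. ∎

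### B.2 Proof of Theorem 2

**Population error.** Take a partition $\mathcal Q$ as in Definition 2 and put $g=g_{\mathcal Q}$. Let $W$ be the union of the cells $Q$ such that $\beta\circ f$ is not constant on $Q\cap\operatorname{supp}\mu$. Up to null sets, $W\subseteq\partial_\gamma$ and each $S_{b,c}\setminus W$ is a union of cells. On a union of cells, $\eta$ and $g$ have equal integrals. Therefore

$$
\int_{S_{b,c}}(\eta_c-f_c)\,d\mu=\int_{S_{b,c}}(\theta_{\gamma,c}-f_c)\,d\mu+\int_{S_{b,c}\setminus W}(g_c-\theta_{\gamma,c})\,d\mu+\int_{S_{b,c}\cap W}(\eta_c-\theta_{\gamma,c})\,d\mu.
$$

For each $c$, the sets $S_{b,c}$ partition $\mathbb R^d$. Taking absolute values, summing with weights $\pi_c$, and taking the infimum over $\mathcal Q$ gives

$$
\mathcal E_P(f)\le\pi_{\max}\left(\|f-\theta_\gamma\|_\mu+\rho(\gamma)+\int_{\partial_\gamma}\|\eta-\theta_\gamma\|_1\,d\mu\right).\tag{14}
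$$

On the event (13), $\|f-\theta_\gamma\|_\mu\le\varepsilon+\nu_N$.

**Empirical fluctuation.** Condition on $f$ and the auxiliary sample. Let $P_n$ be the empirical distribution of $D$. Then

$$
\frac{\mathcal E(D)}{L_\varphi}\le\mathcal E_{P_n}(f)\le\mathcal E_P(f)+Z,\qquad
Z=\sum_{b,c}\pi_c\big|(P_n-P)[(Y_c-f_c)\mathbf 1_{S_{b,c}}]\big|.
$$

Bounding each variance by the second moment gives $\mathbb EZ\le\sum_{b,c}\pi_c\sqrt{v_{b,c}/n}$. Since $\sum_{b,c}v_{b,c}=\mathbb E|Y-f(X)|^2\le2$, Cauchy–Schwarz bounds this sum by $\|\pi\|_2\sqrt{2m/n}$.

As $\|Y-f(X)\|_1\le2$, replacing one observation changes $Z$ by at most $4\pi_{\max}/n$. By McDiarmid's inequality, $Z\le s_n$ with probability at least $1-\delta$. A union bound with (13) proves (4).

**Vanishing bandwidth.** By (2), $\rho(\gamma)\to0$ as $\gamma\to0$. For a bounded Lipschitz function $v$, Lemma 1 and (6) give

$$
\|\theta_\gamma-\eta\|_\mu\le(H+1)\|\eta-v\|_\mu+\operatorname{Lip}(v)B\gamma.
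$$

Such functions are dense in $L^1(\mu)$, so $\|\theta_\gamma-\eta\|_\mu\to0$. This norm bounds the edge term for all $f$ and $\beta$. ∎

### B.3 Proof of Theorem 3

**Step 1. A rare point that attracts constant weight.** We construct a finitely supported probability measure $\mu_0$ with an atom of mass $q\le\min\{1/2,4/\kappa_d\}$ at the origin, whose $1$-neighbor pair $(\xi,\xi')$ satisfies

$$
w:=\Pr(\xi'=0)>q+1/70.\tag{15}
$$

Let $\sigma$ be uniform on the sphere of radius $r$, and let $T$ be the first coordinate of a uniform unit vector. For $x$ on the sphere, the ratio $R=k(x)/\int k(x-z)\,\sigma(dz)$ does not depend on $x$, and

$$
1/R=\mathbb E\,e^{r^2(T-1/2)}.
$$

For $r^2=1/2$, symmetry and $|T|\le1$ give $1/R\le e^{-1/4}\cosh(1/2)\le e^{-1/8}$.

For $d\ge4$, the density of $T$ is at most $\sqrt{d/(2\pi)}\,(1-t^2)^{(d-3)/2}$. Take $r^2=2(d-3)/3$ and put

$$
\psi(t)=\tfrac23(t-\tfrac12)+\tfrac12\log(1-t^2).
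$$

Then $\psi'(1/2)=0$ and $\psi''\le-1$, so $\psi(t)\le\frac12\log\frac34-\frac12(t-\frac12)^2$. Hence

$$
\frac1R\le\sqrt{\frac d{2\pi}}\int_{-1}^1e^{(d-3)\psi(t)}\,dt\le\sqrt{\frac d{d-3}}\left(\frac34\right)^{(d-3)/2}\le\frac4{\kappa_d}.
$$

For $d\le3$ we have $\kappa_d<4$. Thus, in every dimension, some radius gives $R\ge\max\{e^{1/8},\kappa_d/4\}$.

Set $q=1/(1+R)$ and $\mu_0=q\delta_0+(1-q)\sigma$. Given $\xi=0$, the probability that $\xi'=0$ is at least $q$. Given $\xi\neq0$, it equals $qR/(qR+1-q)=1/2$. Since $q\le1/(1+e^{1/8})<0.47$,

$$
w-q\ge(1-q)(\tfrac12-q)>1/70.
$$

The Gaussian kernel is continuous and positive, so $w$ is continuous under weak convergence of $\sigma$ on the sphere. We can therefore replace $\sigma$ by a finitely supported measure while keeping $q$ and (15).

**Step 2. Repeating the construction across scales.** Put $t=1/(250\tau)\ge1$, $\ell=\lfloor t^2/q\rfloor$ and $J=\ell\lfloor\log_2C\rfloor$. Then

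$$
J\ge\tfrac1{16}\,\kappa_d\,t^2\log C.
$$

Let $\xi_1,\dots,\xi_J$ be independent digits with law $\mu_0$, and set $X=\sum_{i=1}^J\zeta^i\xi_i$. For small $\zeta>0$, $X$ determines the digits.

Split the digits into $\lfloor\log_2C\rfloor$ blocks of length $\ell$. Let $V\sim\operatorname{Bin}(\ell-1,q)$ and let $v_0$ be a mode of $V$. Each block defines one bit, equal to $1$ when the block contains more than $v_0$ zero digits. The label is the vector of these bits, so it takes at most $C$ values.

By Chebyshev's inequality, $V$ lies within $2t$ of its mean with probability at least $3/4$. That interval contains at most $4t+1\le5t$ integers. Therefore

$$
\Pr(V=v_0)\ge\frac3{20t}.\tag{16}
$$

**Step 3. Miscalibration at each scale.** Fix $j\le J$ and let $\gamma=\zeta^j$. As $\zeta\to0$, the kernel between the points with digit strings $\xi$ and $\xi'$ converges to

$$
\mathbf 1\{\xi_i=\xi'_i\text{ for all }i<j\}\;k(\xi_j-\xi'_j).
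$$

There are finitely many strings. Hence, for a $\gamma$-neighbor pair $(X,X')$, the law of the digits of $X'$ converges to a product law. Its factors equal $\mu_0$, except for the $j$-th, which gives mass $w$ to the origin.

In this limit, the probability that the bit of the block containing $j$ equals $1$ is larger for $X'$ than for $X$ by $(w-q)\Pr(V=v_0)$. Moreover, $\mathbb E\theta_\gamma(X)=\mathbb E\eta(X')$ is the law of the label of $X'$. By (15) and (16),

$$
\lim_{\zeta\to0}\|\mathbb E\theta_{\zeta^j}(X)-\mathbb EY\|_1\ge2\cdot\frac1{70}\cdot\frac3{20t}=\frac{15}{14}\,\tau.
$$

One sufficiently small $\zeta\le1/2$ therefore gives (5) at all of $\zeta,\dots,\zeta^J$. These bandwidths lie in distinct octaves.

**Step 4. Consequences and regularity.** Every calibrated $\mathbf q$ has $\mathbb E\mathbf q=\mathbb EY$, so (5) gives $\underline{\mathrm{dCE}}(\theta_\gamma)>\tau$. The inequality $\rho(\gamma)\ge\mathrm{dCE}(\theta_\gamma)$ holds by definition. The triangle inequality over bins gives $\mathcal E_P(f)\ge\sum_c\pi_c|\mathbb E(Y_c-f_c(X))|\ge\tau\min_c\pi_c$.

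Finally, replace the atoms of $X$ by disjoint continuous bumps with the same masses and labels. The posterior is constant on each bump and extends continuously to $\mathbb R^d$. As the bumps shrink, $\mathbb E\theta_\gamma(X)$ converges to its original value at each of the $J$ bandwidths. The strict inequalities (5) are thus preserved for small enough bumps. ∎

### B.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\mathbf q,\mathbf u$ be random vectors in $\Delta^C$ with $\mathbb E[Y-\mathbf q\mid\mathbf u]=0$, and take the offsets independent of $(X,Y,\mathbf q,\mathbf u)$. Write $f=f(X)$. For fixed offsets,

$$
\mathbb E[(Y_c-f_c)\mathbf 1_{\beta_c(f)=b}]=\mathbb E[(\mathbf q_c-f_c)\mathbf 1_{\beta_c(f)=b}]+\mathbb E[(Y_c-\mathbf q_c)(\mathbf 1_{\beta_c(f)=b}-\mathbf 1_{\beta_c(\mathbf u)=b})].
$$

Summing and using $\|Y-\mathbf q\|_1\le2$ gives

$$
\mathcal E_P(f)\le\pi_{\max}\big(\mathbb E\|f-\mathbf q\|_1+4\Pr(\beta(f)\ne\beta(\mathbf u))\big).
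$$

Averaged over the offsets, the probability is at most $M\,\mathbb E\|f-\mathbf u\|_1$.

For the first claim, take $\mathbf u=\mathbf q$ calibrated and pass to the infimum. For the second, take $\mathcal Q$ as in Definition 2 and fix a point $x_Q$ in each cell. Set $\mathbf q=g_{\mathcal Q}(X)$, and set $\mathbf u=f(x_Q)$ when $X\in Q$. Then $\|f-\mathbf u\|_1\le L\gamma$. On the event (13), the infimum of $\mathbb E\|f-\mathbf q\|_1$ over $\mathcal Q$ is at most $\varepsilon+\nu_N+\rho(\gamma)$. ∎

*Proof of Corollary 2.* Let $P$ be the empirical distribution of $D$, and put $w_i=k(0)/\sum_jk_\gamma(x_i-x_j)$. Then

$$
\theta_\gamma(x_i)=w_iy_i+(1-w_i)\hat\theta_\gamma^{-i}(x_i),
$$

so $\|f-\theta_\gamma\|_\mu\le\varepsilon+\frac2n\sum_iw_i$. The claim follows from $\mathcal E(D)\le L_\varphi\mathcal E_P(f)$ and the deterministic inequalities (14) and (2). ∎

### B.5 Proof of Theorem 4

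Discard classes of probability zero. Let $W_t$ be a standard Brownian motion independent of $(X,Y)$. Put $Z_t=X+W_t$ and $\mathbf q_t=\theta_{\sqrt t}(Z_t)$. By Bayes' rule, $\mathbf q_t=\mathbb E[Y\mid Z_t]$, so $\mathbf q_t$ is calibrated. Together with the triangle inequality, this proves the first display of the theorem. Note also that

$$
\bar\rho(\sqrt t)=\mathbb E\|\mathbf q_t-\mathbb E[\mathbf q_t\mid X]\|_1.
$$

Let $\mathcal I(t)=I(Y;Z_t)\in[0,I(X;Y)]$. De Bruijn's identity (Stam, 1959) states that, for $X$ with finite variance and $t>0$, the derivative of the differential entropy of $X+W_t$ is half its Fisher information. We apply it to $X$ and to $X$ conditioned on each class.

Writing $\theta=\theta_{\sqrt t}$, the score of $Z_t$ given class $c$ is the unconditional score plus $\nabla\log\theta_c$. The cross terms cancel because $\sum_c\nabla\theta_c=0$. Hence

$$
-\mathcal I'(t)=\frac12\sum_c\mathbb E\,\frac{|\nabla\theta_c(Z_t)|^2}{\theta_c(Z_t)}.
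$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, under $\mathcal N(x,tI_d)$, every bounded smooth $u>0$ satisfies

$$
\mathbb E\left[u\log\frac{u}{\mathbb Eu}\right]\le\frac t2\,\mathbb E\,\frac{|\nabla u|^2}{u}.
$$

Apply it to each $\theta_c$ conditionally on $X$, and sum over $c$. With Pinsker's inequality, this gives

$$
\bar\rho(\sqrt t)^2\le2\,\mathbb E\,\mathrm{KL}\big(\mathbf q_t\,\|\,\mathbb E[\mathbf q_t\mid X]\big)\le-2t\,\mathcal I'(t).\tag{17}
$$

Put $\iota_j=\mathcal I(4^j)-\mathcal I(4^{j+1})$. By the mean value theorem in the variable $\log t$, some $t_j\in[4^j,4^{j+1}]$ has $-t_j\mathcal I'(t_j)=\iota_j/\log4$. By (17), $\bar\rho(\sqrt{t_j})\le\sqrt{2\iota_j}$.

For $t\le t'$, the Markov chain $Y\to Z_t\to Z_{t'}$ gives $\mathbb E\,\mathrm{KL}(\mathbf q_t\|\mathbf q_{t'})=\mathcal I(t)-\mathcal I(t')$. By Pinsker's inequality, $\mathbb E\|\mathbf q_t-\mathbf q_{t_j}\|_1\le\sqrt{2\iota_j}$ for all $t\in[4^j,4^{j+1}]$. Since conditional expectation is an $L^1$ contraction,

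$$
\bar\rho(\sqrt t)\le\bar\rho(\sqrt{t_j})+2\,\mathbb E\|\mathbf q_t-\mathbf q_{t_j}\|_1\le3\sqrt{2\iota_j}.
$$

Squaring and using $\sum_j\iota_j\le I(X;Y)$ completes the proof. ∎

## C Further Discussion

**Pointwise and mean local calibration.** Condition on $f$ and the auxiliary sample, and put $r(x)=\|f(x)-\hat\theta_\gamma(x)\|_1\in[0,2]$. Let $\alpha=\log(1/\delta)/n$ and $t=\mathbb Er(X)-2\alpha$. If $t>0$, then $\mathbb Er(X)\le t+2\Pr(r(X)\ge t)$, so $\Pr(r(X)\ge t)\ge\alpha$. Hence $\max_ir(x_i)<t$ has probability at most $e^{-n\alpha}=\delta$. If $t\le0$, this event is empty. Thus, with probability at least $1-\delta$,

$$
\|f-\hat\theta_\gamma\|_\mu\le\max_ir(x_i)+\frac{2\log(1/\delta)}n.
$$

**Arbitrary bin weights.** Consider the setting of (1). We condition on the inputs, identify the kernel estimates with $\eta$, and assume $\|f(x_i)-\eta(x_i)\|_1\le\varepsilon$ for all $i$. For any nonnegative weights $w_{b,c}$ on the nonempty bins that do not depend on the labels, with probability at least $1-\delta$,

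$$
\mathcal E(D)\le L_\varphi\sum_{b,c}w_{b,c}\pi_c\left(\frac\varepsilon2+\sqrt{\frac{\log(2/\delta)}{2n_{b,c}}}\right).
$$

To see this, note that two probability vectors at $\ell_1$ distance at most $\varepsilon$ differ by at most $\varepsilon/2$ in each coordinate. Next, by Hoeffding's lemma, each $Z_{b,c}=\sqrt{n_{b,c}}\,|\mathrm{freq}_{b,c}-\mathbb E\,\mathrm{freq}_{b,c}|$ satisfies $\mathbb Ee^{tZ_{b,c}}\le2e^{t^2/8}$. By convexity, so does their average with weights proportional to $w_{b,c}\pi_c/\sqrt{n_{b,c}}$. Chernoff's bound shows that this average is at most $\sqrt{\log(2/\delta)/2}$ with probability at least $1-\delta$, which proves the claim.
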